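# On the Pentadiagonal Eigenvalue Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines the bandwidth at which two tasks for the Eigenvalue Complementarity Problem (EiCP) become intractable: deciding solvability and computing the extreme complementary eigenvalues. With $B=I$, solvability is shown to be NP-complete for pentadiagonal matrices that are symmetric except for one pair of entries. For pentadiagonal positive definite (asymmetric) matrices of order $n$ with at most two complementary eigenvalues, it is NP-hard to approximate either the maximum or the minimum one within a factor $2^{n^c}$, for any fixed $c$. Computing the minimum exactly remains NP-hard for symmetric pentadiagonal positive definite matrices. Two polynomial algorithms show that these results are sharp. One finds all the complementary eigenvalues of a tridiagonal EiCP, and the other finds the maximum for a symmetric pentadiagonal EiCP.

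**Key Words:** eigenvalue complementarity, extreme eigenvalues, band matrices, NP-hardness, copositivity.

## 1 Introduction

Let $A,B\in\mathbb{R}^{n\times n}$, where $B$ is positive definite (PD), that is, $x^TBx>0$ for all $x\ne0$. Symmetry is not part of this definition. A real number $\lambda$ is a *complementary eigenvalue* if some $x\neq 0$ satisfies

$$w=(\lambda B-A)x, \tag{1.1}$$
$$w\ge0,\quad x\ge0, \tag{1.2}$$
$$x^Tw=0. \tag{1.3}$$

These numbers form a finite nonempty set $\sigma(A,B)$ [9, 14], whose extreme elements are denoted by $\lambda_{\min}$ and $\lambda_{\max}$. We write $\sigma(A)$ when $B=I$. As in [9], the Eigenvalue Complementarity Problem (EiCP) is *solvable* if $\lambda_{\max}>0$. A matrix is *tridiagonal* if its entries vanish for $|i-j|>1$, and *pentadiagonal* if they vanish for $|i-j|>2$.

Júdice, Sherali, Ribeiro and Rosa [9] gave a sufficient condition for solvability, which holds in particular when $A$ is PD. They also designed an enumerative algorithm, and a sequential version of it that approximates $\lambda_{\min}$ and $\lambda_{\max}$ to a relative tolerance $\epsilon^+$. Confirming the maximum proved expensive. In Table 7 of [9], the limit of 2500 nodes is reached for symmetric tridiagonal matrices of order 15 and symmetric pentadiagonal matrices of order 25. This raises the question of how much better any algorithm can do on such matrices.

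Without a restriction on the pattern, solvability is NP-hard. Indeed, a symmetric EiCP is solvable exactly when $-A$ is not copositive [12], and recognizing copositivity is coNP-complete [10]. Later work has addressed the computation of all the complementary eigenvalues [5] and their localization [13].

For band matrices, Bomze [2] gave a linear-time copositivity test in the tridiagonal case and studied a block-tridiagonal extension. Gärtner and Sprecher [6] solved tridiagonal and Hessenberg P-matrix linear complementarity problems in polynomial time. Complementarity properties of some banded patterns [11] and the role of treewidth in box-constrained quadratic programming [4] have been studied recently. We know of no published hardness result for the pentadiagonal EiCP.

We prove three such results, all with $B=I$. First, solvability is NP-complete even if $A$ has only one asymmetric pair of entries, with ratio arbitrarily close to one. Second, for any distinct positive rationals $\rho$ and $\theta$, it is NP-hard to distinguish $\sigma(A)=\{\rho\}$ from $\sigma(A)=\{\rho,\theta\}$, even if $A$ is PD. Third, computing $\lambda_{\min}$ is NP-hard even if $A$ is symmetric and PD. These statements concern exact complementary eigenvalues, rather than points that satisfy (1.1)–(1.3) up to a small residual.

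We then show that the tridiagonal case is polynomial, and so is the computation of $\lambda_{\max}$ for symmetric pentadiagonal $A$ and $B$. Unless P = NP, the first two results therefore depend on asymmetry and cannot come from the classical link with copositivity.

Section 2 encodes the Subset Sum Problem by complementarity conditions. Solvability is treated in Section 3 and the extreme eigenvalues in Section 4. Section 5 contains the polynomial algorithms, and Section 6 concludes the paper.

## 2 A Complementarity Formulation of the Subset Sum Problem

All input data are rational. A problem is called *strongly* NP-hard if it remains NP-hard when all numerators and denominators are bounded by a polynomial in the dimension. We write $\xi^+=\max\{\xi,0\}$, and $w(\xi)$ for the component of $w$ that is complementary to the variable $\xi$.

A complementary eigenvalue whose eigenvector has support $S$ is a root of the nonzero polynomial

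$$\chi_S(\lambda)=\det(\lambda B_{SS}-A_{SS}).$$

The real roots of a rational polynomial can be isolated in polynomial time, and the sign of another rational polynomial at each root can also be found in polynomial time [1].

It follows that the existence of a complementary eigenvalue in a given interval is a problem in NP. For fixed $S$ and $\lambda$, consider the polytope defined by (1.1), (1.2), $\sum_i x_i=1$, $w_i=0$ for $i\in S$, and $x_i=0$ for $i\notin S$. A certificate consists of $S$, a real root of $\chi_S$, and $n$ constraints that determine a vertex of this polytope. It is checked by Cramer's rule and sign evaluations. There are $2^{O(n)}$ possible certificates.

We also use the following elementary bound.

**Lemma 2.1** *Given a nonzero rational matrix $M$, one can compute in polynomial time a rational $\delta>0$ such that every nonzero element of $\sigma(-M)$ has modulus at least $\delta$.*

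**Proof:** Choose a positive integer $d$ such that $dM$ is integral, and put $H=\|dM\|_\infty\ge1$. The nonzero eigenvalues of a principal submatrix of $dM$ have modulus at most $H$, and their product is a nonzero integer. Hence $\delta=d^{-1}H^{-n}$ suffices. $\square$

An instance of the Subset Sum Problem (SSP) consists of positive rationals $\alpha_2,\dots,\alpha_m$ and $T$. It is *feasible* if some of the $\alpha_i$ add up to $T$. Wojtczak [15, Corollary 2] proved that the SSP with rational data is strongly NP-complete.

After multiplying the data by $9m$ times the largest denominator, we may assume that $\alpha_i\ge9m$. Define

$$\alpha_1=\Big\lceil\sum_{i\ge2}\alpha_i\Big\rceil+9m,\qquad R=\alpha_1+T-m,\qquad \kappa_i=1+\frac1{\alpha_i-1}\quad(i=1,\dots,m).$$

These operations preserve polynomial bounds on numerators and denominators. Moreover,

$$R>1+\sum_{i\ge2}\alpha_i,\qquad 1<\kappa_i\le1+\frac1{8m}. \tag{2.1}$$

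All our constructions rest on the fact that, for $F>0$,

$$\kappa_i\Delta^+-\Delta=F\iff \Delta=(\alpha_i-1)F\ \text{ or }\ \Delta=-F. \tag{2.2}$$

A chain of these equations describes a walk that moves up or down at each step. Encoding a subset by such a walk is the idea behind the hardness of ruler folding [7]. A knapsack reduction was also used by Chung [3] for the general linear complementarity problem.

Consider the variables $z_1,u_1,\dots,z_m,u_m$, in this order, and put

$$u_0=0,\qquad \Delta_i=u_i-u_{i-1},\qquad F_i=\kappa_iz_i-\Delta_i .$$

For $\lambda\in\mathbb{R}$, let

$$w(z_i)=\lambda z_i+\kappa_i(z_i-\Delta_i),\qquad i=1,\dots,m, \tag{2.3}$$
$$w(u_i)=\lambda u_i-F_i+F_{i+1},\qquad i=1,\dots,m-1. \tag{2.4}$$

A vector $(z,u)\ge0$ is a *$\lambda$-chain* if each expression in (2.3)–(2.4) is nonnegative and vanishes whenever its variable is positive. No row is associated with $u_m$ yet.

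**Lemma 2.2**

(i) *If $\lambda\ge0$, every nonzero $\lambda$-chain satisfies $u_m>0$ and $F_m\le u_m$.*

(ii) *A nonzero $0$-chain with $u_m=RF_m$ exists if and only if the SSP is feasible.*

(iii) *If $\lambda\le0$, the only $\lambda$-chain with $u_m=0$ and $F_m\le0$ is zero.*

**Proof:** (i) By (2.3), $z_i=\kappa_i\Delta_i^+/(\kappa_i+\lambda)\le\Delta_i^+$. Thus $u\neq0$. Let $j$ be the first index with $u_j>0$. We show by induction that

$$u_i>0,\qquad (m+1-i)F_i\le u_i,\qquad i=j,\dots,m. \tag{2.5}$$

For $i=j$ we have $\Delta_j=u_j$, so $F_j\le(\kappa_j-1)u_j\le u_j/m$.

Suppose that (2.5) holds for some $i<m$. Then $w(u_i)=0$ gives $F_{i+1}\le F_i$, and so $(m+1-i)F_{i+1}\le u_i$. Since $z_{i+1}\ge0$, we have $u_{i+1}\ge u_i-F_{i+1}$. The right-hand side is at least $(m-i)F_{i+1}$ and also at least $u_i/2>0$. This proves (2.5), and the case $i=m$ is (i).

(ii) Take such a chain, and let $j$ be as above. By (2.4) and (2.5),

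$$F_j=\dots=F_m=F:=u_m/R>0.$$

Since $z_i=\Delta_i^+$, the equivalence (2.2) applies for $i\ge j$. Let $S=\{i\ge j:\Delta_i>0\}$, which contains $j$. Adding the $\Delta_i$ gives

$$R=\sum_{i\in S}\alpha_i-(m+1-j).$$

By (2.1) this forces $j=1$, and then $\sum_{i\in S\setminus\{1\}}\alpha_i=T$.

Conversely, let $S$ consist of the index 1 and a solution of the SSP. Put $\Delta_i=\alpha_i-1$ for $i\in S$, $\Delta_i=-1$ otherwise, and $z_i=\Delta_i^+$. Then $u_i\ge\alpha_1-m>0$ and $F_i=1$ for all $i$, and $u_m=R$. This is the required $0$-chain.

(iii) As $\lambda\le0$, the inequality $w(z_i)\ge0$ gives $z_i\ge\Delta_i$. Therefore

$$F_i=(z_i-\Delta_i)+(\kappa_i-1)z_i$$

is a sum of two nonnegative terms. If $u_i=0$ and $F_i\le0$, it follows that $z_i=u_{i-1}=F_i=0$. When $i>1$, the inequality $w(u_{i-1})\ge0$ then gives $F_{i-1}\le0$. Backward induction completes the proof. $\square$

For $\lambda=0$, the expressions (2.3), (2.4) and $-F_m+u_m/R$ are the partial derivatives of

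$$\frac12\sum_{i=1}^m\big(\Delta_i^2-2\kappa_iz_i\Delta_i+\kappa_iz_i^2\big)+\frac{u_m^2}{2R}. \tag{2.6}$$

Each term involves at most three consecutive variables. Hence these rows define a symmetric pentadiagonal matrix.

## 3 Existence of a Solution to the Pentadiagonal EiCP

In this section, we append two variables $y,v$ to the chain in order to test the equation $u_m=RF_m$. The test must not create a complementary eigenvalue anywhere on the positive half-line. One asymmetric pair of entries is enough to achieve this.

Let $x=(z_1,u_1,\dots,z_m,u_m,y,v)$, $n=2m+2$ and $D=u_m-v$. Fix an integer $\beta\ge2$. Define $M$ by requiring that $w=(\lambda I+M)x$ consist of (2.3), (2.4) and

$$
\begin{aligned}
w(u_m)&=\lambda u_m-F_m+u_m/R+(\beta+1)D-\beta y,\\
w(y)&=\lambda y+\beta(y-D),\\
w(v)&=\lambda v-(\beta-1)D+\beta y .
\end{aligned}\tag{3.1}
$$

By (2.6) and inspection of (3.1), $M$ is pentadiagonal and is symmetric except for

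$$m_{n-2,n}=-(\beta+1),\qquad m_{n,n-2}=-(\beta-1).$$

**Lemma 3.1** *The set $\sigma(-M)$ has no positive element. It contains $0$ if and only if the SSP is feasible.*

**Proof:** Let $x$ be a complementary eigenvector for some $\lambda\ge0$. The row of $y$ gives $y=\beta D^+/(\beta+\lambda)$. If $D<0$, then $v>0$, $y=0$ and $w(v)>0$, which is impossible. Hence $0\le y\le D\le u_m$ and $v\le u_m$.

In particular, $(z,u)\ne0$. Lemma 2.2(i) gives $u_m>0$ and $F_m\le u_m$, so that

$$0=w(u_m)>\lambda u_m-u_m+D .$$

Therefore $\lambda<1$ and $v=u_m-D>0$. Since $\beta y=\beta^2D/(\beta+\lambda)\ge(\beta-\lambda)D$, we obtain

$$0=w(v)\ge\lambda v+(1-\lambda)D .$$

Thus $\lambda=0$ and $D=y=0$. The equation $w(u_m)=0$ now reads $u_m=RF_m$, and the SSP is feasible by Lemma 2.2(ii).

Conversely, the chain of Lemma 2.2(ii), extended by $y=0$ and $v=u_m$, is a complementary eigenvector for $\lambda=0$. $\square$

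**Theorem 3.2** *Fix $\epsilon>0$. Deciding whether the EiCP is solvable is NP-complete when $B=I$ and $A$ is pentadiagonal and symmetric except for one pair of entries, which satisfy $1<a_{n-2,n}/a_{n,n-2}\le1+\epsilon$.*

**Proof:** Membership in NP was shown in Section 2. Choose $\beta$ with $(\beta+1)/(\beta-1)\le1+\epsilon$, take $\delta$ from Lemma 2.1, and put $A=(\delta/2)I-M$. Then $\sigma(A)=\delta/2+\sigma(-M)$. By Lemma 3.1, $\lambda_{\max}=\delta/2$ if the SSP is feasible, and $\lambda_{\max}\le-\delta/2$ otherwise. $\square$

## 4 Complexity of the Minimum and Maximum Complementary Eigenvalues

### 4.1 Asymmetric EiCPs

The gap in Theorem 3.2 is very small, and adding a large multiple of $I$ to make $A$ PD leaves only a tiny relative gap. So that construction does not exclude efficient approximation under the existence condition of [9]. The next theorem does exclude it, unless P = NP. Each backbone variable $u_i$ is replaced by a pair governed by the companion matrix of $(\lambda-1)^2$, and consecutive pairs are coupled weakly.

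**Theorem 4.1** *Given an instance of the SSP and distinct positive rationals $\rho$ and $\theta$, one can construct in polynomial time a pentadiagonal PD matrix $A$ of order $3m+4$ such that*

$$\sigma(A)=\begin{cases}\{\rho,\theta\}&\text{if the SSP is feasible,}\\ \{\rho\}&\text{otherwise.}\end{cases}$$

*For fixed $\rho$ and $\theta$, distinguishing the two cases is strongly NP-hard.*

**Proof:** Define

$$b_0=\tfrac12\min\{\rho,\theta\},\qquad b_1=\theta-b_0,\qquad a=\frac{\rho-b_0}{b_1},\qquad \eta=\min\{a,1\}=\frac{b_0}{b_1},$$

$$\gamma=\frac1{8m},\qquad h=\frac{\eta\gamma^2}{100},\qquad R'=R+mh^2 .$$

Note that $a>0$ and $a\ne1$. The variables are

$$x=(z_1,p_1,q_1,\dots,z_{m+1},p_{m+1},q_{m+1},s).$$

In this proof we put $q_0=0$ and

$$\Delta_i=p_i-q_{i-1},\qquad F_i=\kappa_iz_i-\Delta_i\qquad(i=1,\dots,m),$$
$$D=q_m-p_{m+1},\qquad F_{m+1}=D+q_m/R'.$$

Define $P$ by the following rows of $w=(\lambda I-P)x$, where $i=1,\dots,m$:

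$$
\begin{aligned}
w(z_i)&=\lambda z_i-\Delta_i,\\
w(p_i)&=(\lambda-2)p_i+q_i-h^2F_i,\\
w(q_i)&=\lambda q_i-p_i-h^2F_{i+1},\\
w(z_{m+1})&=\lambda z_{m+1}-D,\\
w(p_{m+1})&=(\lambda-2)p_{m+1}+q_{m+1}+h^2(2z_{m+1}-D),\\
w(q_{m+1})&=\lambda q_{m+1}-p_{m+1}-h^2z_{m+1},\\
w(s)&=(\lambda-a)s+h(p_{m+1}-q_{m+1}).
\end{aligned}\tag{4.1}
$$

The matrix $P$ is pentadiagonal. Let $E$ be diagonal, with entry $h$ at each $z_i$ and entry 1 elsewhere, and put $Q=EPE^{-1}$. A positive diagonal similarity preserves (1.1)–(1.3) when $B=I$, so $\sigma(Q)=\sigma(P)$.

Write $Q=J+K$, where $J$ is block diagonal, with $m+1$ blocks

$$\begin{bmatrix}0&0&0\\0&2&-1\\0&1&0\end{bmatrix}$$

followed by the block $[a]$. The matrix $K$ is pentadiagonal with entries of modulus at most $2h$. Hence $\|K\|_\infty\le10h$ and $\|K\|_2\le10h<\eta/2$. Since $x^TJx\ge0$ for all $x$, the matrix

$$A=b_0I+b_1Q=b_1(\eta I+Q)$$

is PD. For fixed $\rho$ and $\theta$, the construction preserves polynomial bounds on numerators and denominators.

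The map $\lambda\mapsto b_0+b_1\lambda$ sends $a$ to $\rho$ and $1$ to $\theta$. The last unit vector shows that $a\in\sigma(P)$. It remains to prove that the only other possible element of $\sigma(P)$ is 1, and that it occurs exactly when the SSP is feasible.

Suppose first that the SSP is feasible. Choose $\Delta_i$ and $z_i$, $i\le m$, as in the converse part of Lemma 2.2(ii). Put

$$p_i=q_{i-1}+\Delta_i,\qquad q_i=p_i+h^2\qquad(i\le m).$$

These numbers are positive and $q_m=R'$. Finally, put $p_{m+1}=q_{m+1}=R'$ and $z_{m+1}=s=0$. Then $F_1=\dots=F_{m+1}=1$, and substitution in (4.1) shows that $1\in\sigma(P)$.

Conversely, let $x$ be a complementary eigenvector of $P$ for some $\lambda\ne a$. We proceed in five parts.

*(a) We have $\lambda\ge\eta$.* Suppose that $\lambda<\eta$. The last two rows of (4.1) give

$$q_{m+1}+(a-\lambda)s/h\le p_{m+1}\le\lambda q_{m+1}-h^2z_{m+1}.$$

Since $\lambda<1$ and $\lambda<a$, the last four variables vanish. Then $w(z_{m+1})\ge0$ gives $q_m=0$, and so $F_{m+1}=0$.

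Whenever $q_i=F_{i+1}=0$, the inequality $w(q_i)\ge0$ gives $p_i=0$. Then $w(p_i)=-h^2(\kappa_iz_i+q_{i-1})\ge0$ gives $z_i=q_{i-1}=F_i=0$. By backward induction $x=0$, a contradiction.

*(b) We have $|\lambda-1|\le\gamma$.* Since $\lambda\ne a$, some variable other than $s$ is positive. The variable $s$ occurs only in its own row. So deleting it from $Ex$ leaves a complementary eigenvector of the leading block of $Q$, and in particular $\lambda\le3+10h\le4$. Scale this eigenvector so that its largest entry is 1.

Complementarity and $\|K\|_\infty\le10h$ give, for every $i\le m+1$,

$$hz_i\le10h/\eta<1,\qquad |\lambda q_i-p_i|\le10h .$$

When $q_i=0$, the second estimate follows from $w(q_i)\ge0$. The largest entry is therefore some $p_i$ or $q_i$, and in either case $p_i\ge\eta/2$. For this index, $w(p_i)=0$ gives $|(\lambda-2)p_i+q_i|\le10h$. Hence

$$(\lambda-1)^2p_i=\lambda\big((\lambda-2)p_i+q_i\big)-(\lambda q_i-p_i)\le50h,$$

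and $(\lambda-1)^2\le100h/\eta=\gamma^2$.

*(c) Some $p_j$ with $j\le m$ is positive.* We have $z_i=\Delta_i^+/\lambda$ for $i\le m$, $z_{m+1}=D^+/\lambda$, and $q_{m+1}\ge p_{m+1}/\lambda$. Thus

$$w(p_{m+1})\ge\frac{(\lambda-1)^2}{\lambda}\,p_{m+1}+h^2\Big(\frac{2D^+}{\lambda}-D\Big).$$

As $0<\lambda<2$, the last term is positive unless $D=0$. Consequently,

$$p_{m+1}>0\ \Longrightarrow\ \lambda=1\text{ and }D=0. \tag{4.2}$$

Suppose that $p_1=\dots=p_m=0$. For $i\le m$ we then have $z_i=0$ and $F_{i+1}\le2q_i$. Hence $w(q_i)\ge(\lambda-2h^2)q_i$, which forces $q_i=0$. Now $D=-p_{m+1}$, so (4.2) gives $p_{m+1}=0$. It follows that $z_{m+1}=q_{m+1}=0$. This is impossible, as some variable other than $s$ is positive.

*(d) We have $\lambda=1$ and $D=0$.* Let $j$ be the first index with $p_j>0$. Then

$$q_{j-1}=0\qquad\text{or}\qquad\lambda q_{j-1}=h^2F_j. \tag{4.3}$$

If $\Delta_j\le0$, then $q_{j-1}>0$ and $F_j=-\Delta_j<q_{j-1}$, contrary to (4.3). Thus $0<\Delta_j\le p_j$. By (2.1) and (b),

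$$F_j=\Big(\frac{\kappa_j}{\lambda}-1\Big)\Delta_j\le\frac{2\gamma}{1-\gamma}\,p_j\le\frac{p_j}{2m}.$$

Put $c_i=2(m+1-i)$. We claim that $p_i>0$ and $c_iF_i\le p_i$ for $j\le i\le m$. This has just been shown for $i=j$.

Suppose that the claim holds for some $i\le m$. Since $w(p_i)=0$ and $F_i\ge-\Delta_i\ge-p_i$,

$$q_i=(2-\lambda)p_i+h^2F_i\ge(1-2\gamma)p_i>0. \tag{4.4}$$

Hence $w(q_i)=0$, which gives

$$F_{i+1}=\lambda F_i-(\lambda-1)^2p_i/h^2\le\lambda F_i. \tag{4.5}$$

Using $1/c_i\ge4\gamma$, we deduce that

$$(c_i-1)F_{i+1}\le(1-4\gamma)(1+\gamma)p_i\le q_i. \tag{4.6}$$

If $i<m$, then $p_{i+1}\ge q_i-F_{i+1}$. By (4.6), this is at least $c_{i+1}F_{i+1}$ and also at least $2q_i/3>0$. The claim follows.

For $i=m$, (4.4) and (4.6) give $q_m>0$ and $F_{m+1}\le q_m$. By the definition of $F_{m+1}$, this means that $p_{m+1}\ge q_m/R'>0$. Now (4.2) applies.

*(e) The SSP is feasible.* By (d) and (4.5),

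$$F_j=\dots=F_{m+1}=F:=q_m/R'>0 .$$

For $j\le i\le m$, (4.4) gives $q_i=p_i+h^2F$, and (2.2) applies to $\Delta_i$. Let $S=\{i:j\le i\le m,\ \Delta_i>0\}$, which contains $j$. Adding the increments from $q_{j-1}$ to $q_m$ yields

$$R'=\frac{q_{j-1}}F+\sum_{i\in S}\alpha_i-(m+1-j)(1-h^2).$$

By (4.3), $q_{j-1}/F\le h^2$, so (2.1) excludes $j>1$. For $j=1$ the equation becomes $\sum_{i\in S\setminus\{1\}}\alpha_i=T$. $\square$

**Corollary 4.2** *Let $B=I$, and let $A$ range over the pentadiagonal PD matrices with at most two complementary eigenvalues. For every fixed positive integer $c$, it is NP-hard to approximate $\lambda_{\max}$ within a factor $2^{n^c}$. Under the Exponential Time Hypothesis, this cannot be done in time $2^{o(n)}L^{O(1)}$, where $L$ is the input length. Both statements also hold for $\lambda_{\min}$.*

**Proof:** Put $\Gamma=2^{2n^c+1}$, with $n=3m+4$. Apply Theorem 4.1 with $(\rho,\theta)=(1,\Gamma)$ for the maximum, and with $(\rho,\theta)=(\Gamma,1)$ for the minimum. An approximation within the stated factor decides the SSP.

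The standard reduction from 3-SAT to the SSP has $m$ linear in the number $k$ of variables plus clauses. Under the Exponential Time Hypothesis, 3-SAT cannot be solved in time $2^{o(k)}$ [8]. $\square$

Thus, under that hypothesis, the $2^{O(n)}$ enumeration of Section 2 is optimal on this class up to the constant in the exponent. Also, taking $(\rho,\theta)=(1,3)$ and replacing $A$ by $A-2I$ shows that solvability is *strongly* NP-complete for general pentadiagonal matrices.

To see what this means for the sequential algorithm of [9], take $(\rho,\theta)=(1,50)$. Both reciprocals lie in the interval $[10^{-2},500]$ used there, and the solution with $\lambda=1$ is known in advance. Starting from it, a single update with $\epsilon^+=0.05$, carried out exactly, already decides an NP-complete problem.

### 4.2 Symmetric EiCPs

For the minimum eigenvalue, hardness does not require asymmetry. We return to the variables of Section 3, with $D=u_m-v$. Define $N$ by requiring that $w=(\lambda I+N)x$ consist of (2.3), (2.4) and

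$$
\begin{aligned}
w(u_m)&=\lambda u_m-F_m+u_m/R+D+2y,\\
w(y)&=\lambda y+2(y+D),\\
w(v)&=\lambda v-D-2y .
\end{aligned}\tag{4.7}
$$

Then $N$ is the Hessian of the sum of (2.6) and $\tfrac12D^2+2yD+y^2$. So it is symmetric and pentadiagonal.

**Theorem 4.3** *Let $B=I$.*

(i) *Given a symmetric pentadiagonal PD matrix $A$ and an integer $t$, deciding whether $\lambda_{\min}\le t$ is strongly NP-complete.*

(ii) *For symmetric pentadiagonal matrices $A$ with $\lambda_{\min}>0$, not necessarily PD, it is NP-hard to approximate $\lambda_{\min}$ within a factor $2^{n^c}$, for every fixed positive integer $c$.*

**Proof:** Let $x$ be a complementary eigenvector of $-N$ for some $\lambda\le0$. The inequality $w(y)\ge0$ gives $y+D\ge0$. Therefore

$$w(v)=\lambda v-y-(y+D)$$

is a sum of three nonpositive terms, and so $\lambda v=y=D=0$.

If $v=0$, then $u_m=0$ and $w(u_m)=-F_m\ge0$. Lemma 2.2(iii) would then give $x=0$. Hence $v=u_m>0$ and $\lambda=0$, and $w(u_m)=0$ gives $u_m=RF_m$. By Lemma 2.2(ii), the SSP is feasible.

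Conversely, the chain of Lemma 2.2(ii), extended by $y=0$ and $v=u_m$, is a complementary eigenvector for $\lambda=0$. Thus $\min\sigma(-N)=0$ if the SSP is feasible. Otherwise $\min\sigma(-N)\ge\delta$, with $\delta$ given by Lemma 2.1 for $N$.

For (i), take $t=\lceil\|N\|_\infty\rceil+1$ and $A=tI-N$. This matrix is PD, polynomial bounds on the data are preserved, and $\lambda_{\min}\le t$ exactly when the SSP is feasible.

For (ii), take $A=I-(\Gamma/\delta)N$ with $\Gamma=2^{2n^c+1}$. Then $\lambda_{\min}=1$ if the SSP is feasible, and $\lambda_{\min}>\Gamma$ otherwise. $\square$

## 5 Two Polynomially Solvable Cases

In this section, we show that the bandwidth in the preceding results cannot be reduced, and that the asymmetric pair in Theorem 3.2 cannot be removed, unless P = NP. Eigenvalues are computed exactly, each being represented by a polynomial and an isolating interval.

### 5.1 Tridiagonal EiCPs

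**Theorem 5.1** *If $A$ and $B$ are tridiagonal and $B$ is PD, then $\sigma(A,B)$ can be computed in polynomial time.*

**Proof:** Fix $\lambda$ and put $M=\lambda B-A$. Call an index interval $S=\{i,\dots,k\}$ *left admissible* if $i=1$ or $m_{i-1,i}\ge0$, and *right admissible* if $k=n$ or $m_{k+1,k}\ge0$. It is *admissible* if it is both. In that case every nonzero nonnegative vector in the kernel of $M_{SS}$, extended by zeros, is a complementary eigenvector.

Conversely, let $x$ be a complementary eigenvector for $\lambda$ with minimal support. Split its support into maximal intervals $S_1<\dots<S_r$. Each $x_{S_l}$ lies in the kernel of $M_{S_lS_l}$. Since $w\ge0$, the interval $S_1$ is left admissible and $S_r$ is right admissible.

If $S_l$ ends at $k$ and is not right admissible, then $w_{k+1}\ge0$ forces $m_{k+1,k+2}x_{k+2}>0$. So $S_{l+1}$ starts at $k+2$ and is left admissible. Hence the first right admissible interval $S$ is admissible.

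By minimality, $S$ is the whole support. The kernel of $M_{SS}$ is spanned by $x_S$, since otherwise it would contain a nonzero nonnegative vector with smaller support.

Thus $\lambda\in\sigma(A,B)$ if and only if, for some admissible interval $S$, we have $\chi_S(\lambda)=0$ and some column of the adjugate of $M_{SS}$ is strictly positive or strictly negative. There are $O(n^2)$ intervals, each with at most $n$ roots, and all the conditions are polynomial sign tests. $\square$

### 5.2 Symmetric Pentadiagonal EiCPs

A matrix $M$ is *strictly copositive* (SC) if $x^TMx>0$ for all $0\ne x\ge0$. We test this property by recursion on the position of the last zero component, a device used in [6] for Hessenberg linear complementarity problems.

Let $M$ be symmetric and pentadiagonal, let $M_k$ be its leading block of order $k$, and put

$$\mu_k=\inf\{x^TM_kx:\ x\ge0,\ x_k=1\}. \tag{5.1}$$

If $M_{k-1}$ is SC, the objective is coercive on the feasible set. The infimum is then attained, and $M_k$ is SC exactly when $\mu_k>0$.

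Suppose that $\mu_1,\dots,\mu_{k-1}>0$. For $0\le j<k$, let $C^j$ be the principal submatrix of $M$ on $\{j+1,\dots,k\}$. When $j\ge2$, we decrease its first diagonal entry by

$$(\min\{m_{j-1,j+1},0\})^2/\mu_{j-1}.$$

**Copositivity Algorithm**

**Step 0** Put $k=1$ and $\mu_1=m_{11}$.

**Step 1** If $\mu_k\le0$, stop: $M$ is not SC. Otherwise, if $k=n$, stop: $M$ is SC. Otherwise, increase $k$ by one.

**Step 2** For $j=0,\dots,k-1$, consider the following system in $\xi=(\xi_{j+1},\dots,\xi_k)$:

$$(C^j\xi)_i=0\quad(j<i<k),\qquad \xi_k=1. \tag{5.2}$$

Retain $j$ if this system has a unique solution and that solution is nonnegative. Let $\mu_k$ be the least value of $\xi^TC^j\xi$ over the retained indices, and go to Step 1.

**Lemma 5.2** *The algorithm decides in polynomial time whether a symmetric pentadiagonal matrix is SC.*

**Proof:** Fix $j\ge2$, $x_j=0$ and $(x_{j+1},\dots,x_k)=\xi\ge0$. The variables before $x_j$ interact with $\xi$ only through the term $2m_{j-1,j+1}x_{j-1}x_{j+1}$. For $x_{j-1}=t\ge0$, their own quadratic form has minimum $\mu_{j-1}t^2$. Minimizing over $t$ shows that the least value of $x^TM_kx$ is $\xi^TC^j\xi$. The same is immediate for $j=0,1$. Hence every retained value is at least the number in (5.1).

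Now choose a minimizer in (5.1) whose last zero has the largest possible index $j$, with $j=0$ if there is no zero. Its tail $\xi>0$ minimizes $\xi^TC^j\xi$ subject to $\xi\ge0$ and $\xi_k=1$. So it solves (5.2).

If the solution of (5.2) were not unique, the objective would be constant on a line of solutions through $\xi$. Moving along this line until a component vanishes would give a minimizer with a later zero. Therefore $j$ is retained, and Step 2 computes (5.1).

Finally, let $S$ be the support of a minimizer with minimal support, and put $S'=S\setminus\{k\}$. The same line argument shows that $M_{S'S'}$ is nonsingular. Hence $\mu_k=\det M_{SS}/\det M_{S'S'}$, where an empty determinant equals 1. Each $\mu_k$ thus has polynomial length, and the algorithm solves $O(n^2)$ linear systems of polynomial length. $\square$

**Theorem 5.3** *If $A$ and $B$ are symmetric and pentadiagonal and $B$ is PD, then $\lambda_{\max}$ can be computed, and solvability decided, in polynomial time.*

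**Proof:** Every complementary eigenvalue equals $x^TAx/x^TBx$ at its eigenvector. By symmetry, a maximizer of this quotient over $0\ne x\ge0$ is a complementary eigenvector [12]. So $\lambda_{\max}$ is the maximum of the quotient, and $t>\lambda_{\max}$ if and only if $tB-A$ is SC.

Apply the standard bounds on the size and separation of roots [1] to the products $\chi_S\chi_{S'}$. They give a rational $\delta>0$ of polynomial length, computed from the input length alone, with two properties. All real roots of all the $\chi_S$ lie in $(-1/\delta,1/\delta)$, and distinct roots differ by more than $\delta$. Bisection with Lemma 5.2 then finds a rational $t$ with

$$t\le\lambda_{\max}<t+\delta .$$

Principal submatrices of a pentadiagonal matrix are pentadiagonal. We may therefore delete indices one at a time until we reach a minimal set $S$ for which $(tB-A)_{SS}$ is not SC.

The maximum of the quotient over nonnegative vectors supported in $S$ is a root of some $\chi_{S'}$ and lies in $[t,\lambda_{\max}]$. So it equals $\lambda_{\max}$. By minimality, a maximizer has support exactly $S$. Hence $\lambda_{\max}$ is the unique root of $\chi_S$ in $[t,t+\delta)$, and its sign decides solvability. $\square$

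## 6 Conclusions

The results for $B=I$ are summarized in Table 1.

| Matrix $A$ | Solvability | $\lambda_{\max}$ | $\lambda_{\min}$ |
|---|---|---|---|
| Tridiagonal | polynomial | polynomial | polynomial |
| Symmetric pentadiagonal | polynomial | polynomial | NP-hard |
| Pentadiagonal | NP-complete | NP-hard | NP-hard |

Table 1: Complexity of the EiCP with three and five diagonals.

The banded test problems whose maximum eigenvalue was left unconfirmed in [9] belong to polynomially solvable classes. However, one asymmetric pair of entries makes the pentadiagonal class intractable, and so does asking for the minimum instead of the maximum. With unrestricted asymmetry, even rough approximation is NP-hard for pentadiagonal PD matrices with at most two complementary eigenvalues.

Two questions remain open. The first is whether *some* solution of an asymmetric pentadiagonal EiCP with PD matrices can be found in polynomial time. The second is whether $\lambda_{\min}$ can be approximated within a constant factor in polynomial time for symmetric pentadiagonal PD matrices.
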